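# Great Circles and Optimal Spherical Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on the 2-sphere, of Sobolev smoothness $s>1$, is to be estimated from observations perturbed by random rotations with a known law. Kim and Koo (2002) found the optimal rate when all singular values of the error's $l$th Fourier matrix are of order $l^{-\beta}$. Keeping invertibility and the upper spectral bound, we ask how much of the lower spectral bound can be given up. The answer depends on how the support of the density meets great circles. For $p$-fold Rosenthal errors whose angle is any irrational multiple of $\pi$, the rate $n^{-s/(2s+2p+2)}$ tabulated by Kim and Koo is locally minimax if the support contains no great circle. It is unattainable if the density is positive on a single great circle, and for badly approximable angles the rate is then $n^{-s/(2s+4p+1)}$. For densities supported in a cap of radius $\rho<\pi/2$, the lower spectral bound may fail on any set of degrees of upper uniform density below $1-\rho/\pi$. Examples show that this threshold is sharp for $\beta>3$. One estimator, which does not know the support, attains all the upper bounds.

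*AMS subject classifications:* 62G07; 62C20; 43A90.

*Key words and phrases:* Beurling density; geometric control; local minimax risk; Rosenthal distribution; small denominators; spherical harmonics.

## 1. INTRODUCTION

In spherical deconvolution one observes $n$ independent copies of $Z=\varepsilon X$, where $X\in S^2$ has an unknown density and $\varepsilon$ is an independent random rotation. Following Healy *et al.* (1998), Kim and Koo (2002) proved that the optimal $L^2$ rate on a Sobolev ball of order $s>1$ is
$$r_n=n^{-s/(2s+2\beta+2)},\tag{1.1}$$
provided the singular values of the error's Fourier matrices are bounded above and below by multiples of $l^{-\beta}$. A lower bound at every degree is also assumed in later treatments of ordinary smooth errors; see Kerkyacharian *et al.* (2011) and Jeon and Van Keilegom (2023).

One of Kim and Koo's examples tests this assumption. The Rosenthal distribution is the law of a product of $p$ rotations through a fixed angle $\theta$ about independent uniform axes. Their Table I lists it as ordinary smooth with $\beta=p$, as do Jeon and Van Keilegom (2023). However, its Fourier coefficients contain the factor $\sin^p((l+\frac12)\theta)$, which is not bounded away from zero when $\theta/\pi$ is irrational. We show that the tabulated rate is nevertheless correct for densities whose support contains no great circle, whatever the irrational angle. It is incorrect as soon as the density is positive on one great circle, however small the area of its support.

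The small denominators themselves are familiar in integral geometry; see Rubin (2000) and Gonzalez *et al.* (2023). The closest statistical work is one-dimensional. Johnstone and Raimondo (2004) found Diophantine rates for periodic boxcar deconvolution, and our variance calculation for Rosenthal errors is the analogue of theirs. On the line, support or moment conditions can remove the effect of Fourier zeros; see Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021). The condition that emerges on the sphere is a form of the geometric control condition for waves (Rauch and Taylor, 1974; Bardos *et al.*, 1992). To our knowledge, its role in deconvolution rates and the threshold $1-\rho/\pi$ are new.

Section 2 fixes notation and states the results we quote.

Section 3 defines the defect of an error law, which measures the proportion of degrees at which the lower spectral bound fails. The main theorems follow.

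Section 4 gives examples, including those which show that the permitted defect is sharp. Section 5 treats the Rosenthal distribution.

Section 6 contains the proofs, with upper bounds preceding lower bounds.

## 2. SOME PRELIMINARIES

Write $\|\cdot\|$ for the norm of $L^2(S^2)$ under surface measure. Let $\mathcal E_l$ be the space of spherical harmonics of degree $l$, with orthonormal basis $\{Y^l_q\}$ and orthogonal projection $\Pi_l$. Put $\lambda_l=l+\frac12$. A function $h$ *has degrees in* $B$ if $\Pi_lh=0$ for $l\notin B$. For real $r$, let
$$\|h\|_{H_r}^2=\sum_l(1+l(l+1))^r\|\Pi_lh\|^2.$$
Multiplication by a smooth function is bounded on $H_r$, and $\|h\|_\infty\le C\|h\|_{H_r}$ when $r>1$. The addition formula gives, for $m\ge1$,
$$\Big\|\sum_{l\le m}\Pi_lh\Big\|_\infty\le Cm\|h\|,\qquad \Big\|\sum_{l\le m}\Pi_lh\Big\|\le Cm\|h\|_1.\tag{2.1}$$
The positive constants $c,C$ may change at each appearance. We write $a_n\ll b_n$ for $a_n\le Cb_n$, and $a_n\asymp b_n$ when also $b_n\ll a_n$.

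If $X$ has density $f$, then $Z$ has density $Kf$, where
$$Kh(x)=E\,h(\varepsilon^{-1}x).$$
The operator $K$ is a contraction on $L^2$ and $L^\infty$ and preserves each $\mathcal E_l$. Its restriction $K_l$ is represented by the rotational Fourier transform of the error. Let $\sigma_l$ be the smallest singular value of $K_l$. The error is *isotropic* if its law is conjugation invariant, in which case $K_l$ is scalar.

The upper uniform density of $\Gamma\subset\mathbb R$ is
$$D(\Gamma)=\lim_{R\to\infty}\sup_{y}R^{-1}\#(\Gamma\cap[y,y+R]).$$
We use three published results.

*The Beurling–Kahane theorem* (see Komornik and Loreti, 2005). Suppose distinct points of $\Gamma$ are at least one apart and $D(\Gamma)<\tau/2\pi$. Then, on every interval $I$ of length $\tau$,
$$\int_I\Big|\sum_{\gamma\in\Gamma}a_\gamma e^{i\gamma t}\Big|^2dt\ge c\sum_{\gamma\in\Gamma}|a_\gamma|^2.\tag{2.2}$$

*Quantitative unique continuation* (Donnelly and Fefferman, 1988). For each nonempty open set $O\subset S^2$,
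$$\|Y\|\le Ce^{Cl}\|Y\|_{L^2(O)},\qquad Y\in\mathcal E_l.\tag{2.3}$$

*Talagrand's inequality* (see Bousquet, 2002). Let $S$ be the supremum of the absolute empirical means of a countable class of centered functions, bounded by $b$ and with variances at most $v$. Then, for an absolute constant $C$ and all $x>0$,
$$\Pr\{S>C(ES+\sqrt{vx/n}+bx/n)\}\le e^{-x}.\tag{2.4}$$

## 3. DECONVOLUTION WITH DEFECTIVE DEGREES

### 3.1. *The Defect of an Error Law*

We call the error *smooth of order $\beta\ge0$ with defect $\delta<1$* if
$$\sigma_l>0\quad\text{and}\quad\|K_l\|_{\rm op}\le C\lambda_l^{-\beta}\quad\text{for all }l,$$
and
$$\delta=\inf_{\eta>0}D(B_\eta),\qquad B_\eta=\{l:\sigma_l<\eta\lambda_l^{-\beta}\}.$$
Kim and Koo's condition asks that some $B_\eta$ be finite. Here $B_\eta$ may be infinite, and on it $\sigma_l$ may tend to zero arbitrarily fast. Isotropy is not assumed.

An open set $\omega\subset S^2$ is *$\delta$-thick* if every great circle has a closed arc of length $2\pi\delta$ inside $\omega$. In particular, $\omega$ is $0$-thick when it meets every great circle.

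### 3.2. *Optimal Estimation*

Fix $s>1$ and $M>0$, and let $\mathcal F$ be the class of densities with $\|f\|_{H_s}\le1+M$. Define
$$\xi_l=\frac1n\sum_{j=1}^n\sum_{q=-l}^l\overline{Y^l_q(Z_j)}\,Y^l_q,\qquad W_n(f)=\max_{0\le l\le n}\sqrt{n/\lambda_l}\,\|\xi_l-K\Pi_lf\|.$$
Our estimator $f^n$ is a measurable minimizer of $W_n$ over $\mathcal F$. It exists because $\mathcal F$ is compact in $L^2$ and $W_n$ is continuous in both $f$ and the data. This minimum distance estimator solves a convex program and uses only $s$, $M$ and the error law.

Throughout, $f_0$ denotes a density with $\|f_0\|_{H_s}<1+M$. For any fixed $\kappa>0$, put
$$\mathcal N(f_0)=\{f\in\mathcal F:\operatorname{supp}f\subset\operatorname{supp}f_0,\ \|f-f_0\|_{H_s}\le\kappa\}.$$
The local minimax risk is
$$R_n(f_0)=\inf_{\tilde f}\sup_{f\in\mathcal N(f_0)}\big(E_f\|\tilde f-f\|^2\big)^{1/2}.$$
Thus our lower bounds apply even to estimators that know $f_0$ and its support.

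**THEOREM 3.1.** *Suppose the error is smooth of order $\beta$ with defect $\delta$, and $\omega$ is $\delta$-thick. Then, uniformly over $f\in\mathcal F$,*
$$\big(E_f\|f^n-f\|^2\big)^{1/2}\ll r_n+\Big(\int_\omega f\Big)^{s/(s+1)}.$$
*If the complement of $\operatorname{supp}f_0$ is $\delta$-thick, then $R_n(f_0)\asymp r_n$.*

In the other direction, one great circle can make the problem as hard as it is on the whole sphere. Put
$$V_m=\sum_{l\le m}\lambda_l\sigma_l^{-2},\qquad m_n=\min\{m\ge1:m^{2s}V_m\ge n\}.$$

**THEOREM 3.2.** *Suppose the error is isotropic, $\sigma_l>0$ for all $l$, and $f_0$ is positive on some great circle. There are $c,c_1>0$ such that, for all $n$ and all sufficiently large $m$,*
$$R_n(f_0)^2\ge c\min\Big\{m^{-2s},\ \frac1n\sum_{l\le m}\frac{\lambda_l}{(\sigma_l+e^{-c_1l})^2}\Big\}.\tag{3.1}$$
*The term $e^{-c_1l}$ may be omitted if $f_0$ is positive everywhere.*

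*If $\log\sigma_l=o(l)$, then both $R_n(f_0)$ and the minimax risk over all of $\mathcal F$ have order $m_n^{-s}$, and $f^n$ attains this order.*

The exponential term reflects a real effect: at defect zero, any hole in the support guarantees a logarithmic rate.

**THEOREM 3.3.** *Suppose the error is smooth of order $\beta$ with defect $0$, and $\omega$ is a nonempty open set. Uniformly over $f\in\mathcal F$ vanishing on $\omega$,*
$$\big(E_f\|f^n-f\|^2\big)^{1/2}\ll(\log n)^{-s}.$$

## 4. EXAMPLES OF DEFECTIVE DISTRIBUTIONS

### 4.1. *Uniform Errors of Bounded Angle*

Let $\varepsilon$ have Haar distribution conditioned on its rotation angle being at most $\theta\in(0,\pi)$. Integrating the characters shows that, for $l\ge1$, $K_l$ is the scalar
$$\frac{c_\theta}{\lambda_l}\Big(\frac{\sin l\theta}{l}-\frac{\sin(l+1)\theta}{l+1}\Big)=-\frac{2c_\theta\sin(\theta/2)}{\lambda_l^{2}}\big(\cos\lambda_l\theta+O(l^{-1})\big).$$
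Exclude the countably many angles for which one of these scalars vanishes or $\theta/\pi$ is rational. Two large elements $l,l'$ of $B_\eta$ satisfy $|\sin(l-l')\theta|\le C\eta$. Their minimal spacing therefore tends to infinity as $\eta\to0$, so the defect is zero. By Theorem 3.1, $R_n(f_0)\asymp n^{-s/(2s+6)}$ whenever $\operatorname{supp}f_0$ contains no great circle.

### 4.2. *Periodic Defects*

Let $\beta>3$ and $\delta=k/d$, with integers $1\le k<d$. Let $B$ consist of the degrees congruent to one of $1,\dots,k$ modulo $d$. With $D^l$ the irreducible representations of $SO(3)$, define
$$f_\varepsilon=1+c_0\sum_{l\ge1}(2l+1)t_l\operatorname{tr}D^l,\qquad t_l=\begin{cases}e^{-l},&l\in B,\\ \lambda_l^{-\beta},&l\notin B.\end{cases}\tag{4.1}$$
Since $\sum(2l+1)^2t_l<\infty$, this is a positive continuous density for small $c_0>0$. For $l\ge1$ we have $K_l=c_0t_lI$, so the law is smooth of order $\beta$ with defect $\delta$.

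**THEOREM 4.1.** *For the error (4.1), $R_n(f_0)\gg(\log n)^{-s}$ whenever $f_0$ is positive on a closed great-circle arc of length $2\pi(1-\delta)$.*

Suppose $\{f_0>0\}$ is an open cap of radius $\rho<\pi/2$. A great circle meets its closure in an arc of length at most $2\rho$. Theorem 3.1 therefore gives the rate $r_n$ for every error with
$$\delta<1-\rho/\pi.$$
For $\beta>3$ and every rational $\delta\in(1-\rho/\pi,1)$, Theorem 4.1 gives an error with no polynomial rate.

As the cap grows to a hemisphere, the permitted defect decreases only to $1/2$. Beyond the hemisphere even defect zero is insufficient, as the next section shows.

## 5. THE ROSENTHAL DISTRIBUTION

Let $p\ge1$ be an integer, and let $\theta\in(0,\pi)$ with $\theta/\pi$ irrational. By Rosenthal (1994),
$$K_l=\Big(\frac{\sin\lambda_l\theta}{2\lambda_l\sin(\theta/2)}\Big)^pI.$$
The spacing argument of Section 4.1 shows that this law is smooth of order $p$ with defect $0$. In this section $r_n=n^{-s/(2s+2p+2)}$.

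**COROLLARY 5.1.** *For these errors the following statements hold.*

(a) *If $\operatorname{supp}f_0$ contains no great circle, then $R_n(f_0)\asymp r_n$.*

(b) *If $f_0$ is positive on a great circle, then $R_n(f_0)/r_n\to\infty$. Moreover, $R_n(f_0)\asymp n^{-s/(2s+4p+1)}$ when $\theta/2\pi$ is badly approximable, and $R_n(f_0)=n^{-s/(2s+4p+1)+o(1)}$ for almost every $\theta$.*

(c) *If $\operatorname{supp}f_0\ne S^2$, then $R_n(f_0)\ll(\log n)^{-s}$. For a dense $G_\delta$ set of angles, $\limsup_n(\log n)^sR_n(f_0)>0$ for every $f_0$ as in (b).*

(d) *If $f_0$ is positive everywhere and $0<b_n\to0$, then $\limsup_nR_n(f_0)/b_n=\infty$ for a dense $G_\delta$ set of angles.*

**TABLE I.** Local rates under Rosenthal errors

| Density $f_0$ | Badly approximable angle | Worst irrational angles, along subsequences |
|---|---|---|
| No great circle in the support | $n^{-s/(2s+2p+2)}$ | $n^{-s/(2s+2p+2)}$ |
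| Positive on a great circle, support not $S^2$ | $n^{-s/(2s+4p+1)}$ | $(\log n)^{-s}$ |
| Positive everywhere | $n^{-s/(2s+4p+1)}$ | Arbitrarily slow |

Consequently, for an open set $U$, the rate $r_n$ holds for all $M$ and all $f_0$ supported in $U$ if and only if $U$ contains no great circle. For an individual density we leave one boundary case undecided: its support contains a great circle but $\{f_0>0\}$ does not, as with an exact hemisphere.

Linear estimators, such as that of Kim and Koo, cannot adapt to the support as $f^n$ does.

**COROLLARY 5.2.** *Fix finitely many closed caps of radius less than $\pi/2$ whose interiors cover $S^2$, and let $M$ be sufficiently large. Under the errors of this section, $f^n$ has root mean squared error $O(r_n)$ uniformly over the $f\in\mathcal F$ supported in one of the caps. No estimator of the form $n^{-1}\sum_jG_n(\cdot,Z_j)$ has this property.*

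## 6. PROOFS

For the upper bounds, the data control the estimation error at the good degrees, and nonnegativity controls it on $\omega$. An inequality obtained by integrating (2.2) over great circles then recovers the defective degrees. For the lower bounds, we perturb $f_0$ by harmonics concentrated near a great circle.

### 6.1. *Upper Bounds*

Let $\Sigma=\{(x,v)\in S^2\times S^2:x\cdot v=0\}$, with rotation invariant probability measure $\mu$. The geodesic flow
$$x_t=x\cos t+v\sin t,\qquad v_t=-x\sin t+v\cos t$$
preserves $\mu$. The vector $\zeta=x-iv$ satisfies $\zeta\cdot\zeta=0$ and $\zeta_t=e^{it}\zeta$.

Identify $Y\in\mathcal E_l$ with its homogeneous harmonic polynomial, and put
$$TY(x,v)=b_lY(\zeta).$$
By Schur's lemma, $b_l>0$ can be chosen to make $T$ isometric on $\mathcal E_l$. The function $TY$ has frequency $l$ under the flow, so different degrees have orthogonal images. Hence $T$ extends to an isometry from $L^2(S^2)$ into $L^2(\mu)$.

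For a function $\varphi$ on $S^2$, write $\tilde\varphi(x,v)=\varphi(x)$. We identify functions with multiplication operators. The first lemma belongs to the Toeplitz calculus on cosphere bundles (Guillemin, 1984); we give a direct proof.

**LEMMA 6.1.** *For continuous $\varphi$, the operator $T\varphi-\tilde\varphi T$ is compact.*

*Proof.* Taking $Y=(x_1+ix_2)^l$ gives
$$b_l^2=\int_{S^2}|x_1+ix_2|^{2l}dx\Big/\int_\Sigma|\zeta_1+i\zeta_2|^{2l}d\mu.$$
The ratio of successive even moments of a bounded function tends to its squared essential supremum. The two suprema here are $1$ and $2$, so $\gamma_l:=b_l/(2b_{l+1})\to1$.

For $Y\in\mathcal E_l$, write $x_jY=Y^++|x|^2Y^-$ with $Y^\pm\in\mathcal E_{l\pm1}$. Then $\zeta_jY(\zeta)=Y^+(\zeta)$. Since $\tilde x_j=(\zeta_j+\bar\zeta_j)/2$,
$$\tilde x_jTY=\gamma_lTY^++(\text{a function of frequency }l-1).$$
Thus $A_j=T^*\tilde x_jT$ maps $\mathcal E_l$ into $\mathcal E_{l-1}\oplus\mathcal E_{l+1}$, and
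$$\Pi_{l+1}A_j\Pi_l=\gamma_l\Pi_{l+1}x_j\Pi_l.$$
Both $A_j$ and $x_j$ are self-adjoint, so their lowering blocks are the adjoints of their raising blocks. As $\gamma_l\to1$, the difference $A_j-x_j$ is compact.

Put $C_j=Tx_j-\tilde x_jT$. Using $\sum_jx_j^2=1$, we see that
$$\sum_{j=1}^3C_j^*C_j=2I-\sum_{j=1}^3(x_jA_j+A_jx_j)$$
is compact. Hence each $C_j$ is compact. The functions satisfying the lemma form a closed unital subalgebra of $C(S^2)$, and the Stone–Weierstrass theorem finishes the proof. ∎

**LEMMA 6.2.** *Let $B$ be a set of degrees with $2\pi D(B)<\tau<2\pi$. Let $\varphi$ be smooth, real and equal to one on a set $A$. Assume one of the following:*

(i) *every great circle has an arc of length $\tau$ in $A$;*

(ii) *$A$ is a cap of radius $\tau<\pi/2$ about $x_0$, and only functions zonal about $x_0$ are considered.*

*For each integer $k\ge0$ there are $L_0,C$ such that*
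$$\|g\|_{H_{-2k}}\le C\|\varphi g\|_{H_{-2k}}$$
*whenever $g\in H_{-2k}$ has degrees in $B\cap[L_0,\infty)$.*

*Proof.* In case (i), let $G=\Sigma$. In case (ii), let $G=\{|x_0\cdot\zeta|\ge\cos(\tau/2)\}$, which consists of the geodesics passing within $\tau/2$ of $x_0$. In both cases $G$ is flow invariant, and each of its geodesics spends a time interval of length $\tau$ in $A$.

For the harmonics $Y\in\mathcal E_l$ under consideration,
$$\int_G|TY|^2d\mu\ge\mu(G)\|Y\|^2.$$
This is immediate in case (i). In case (ii), $|TY|$ is a multiple of $|x_0\cdot\zeta|^l$, so the mean of $|TY|^2$ over $G$ is at least its mean over $\Sigma$.

Invariance of $\mu$ and (2.2) now give
$$\|\tilde\varphi Tg\|_{L^2(\mu)}^2\ge\frac1{2\pi}\int_G\int_0^{2\pi}\varphi(x_t)^2\Big|\sum_{l\in B}e^{ilt}\,T\Pi_lg(x,v)\Big|^2dt\,d\mu\ge c\|g\|^2.$$
By Lemma 6.1, the norm of $T\varphi-\tilde\varphi T$ on degrees at least $L_0$ tends to zero as $L_0\to\infty$. Since $T$ is an isometry, the case $k=0$ follows.

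For $k\ge1$, put $h=(1-\Delta)^{-k}g$. The commutator $[(1-\Delta)^k,\varphi]$ is a differential operator of order at most $2k-1$. Therefore
$$c\|h\|\le\|\varphi h\|\le\|\varphi g\|_{H_{-2k}}+C\|h\|_{H_{-1}}\le\|\varphi g\|_{H_{-2k}}+CL_0^{-1}\|h\|.$$
Increase $L_0$ to absorb the last term. ∎

We now make choices for Theorems 3.1 and 3.3.

If $\omega$ is $\delta$-thick, each of the defining closed arcs can be lengthened and rotated slightly within a compact subset of $\omega$. The space of great circles is compact, so (i) holds for some compact $A\subset\omega$ and some $\tau\in(2\pi\delta,2\pi)$. For Theorem 3.3, choose instead a closed cap $A\subset\omega$ as in (ii).

In either case, take $B=B_\eta$ with $2\pi D(B)<\tau$. Choose $\varphi\in C_c^\infty(\omega)$ with $0\le\varphi\le1$ and $\varphi=1$ on $A$, zonal in case (ii). Let $P$ be the projection onto the degrees in $B\cap[L,\infty)$. For fixed $L$,
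$$\sigma_l\ge c\lambda_l^{-\beta}\qquad\text{for }l\notin B\cap[L,\infty).\tag{6.1}$$

The next lemma provides a nonnegative test function, in the manner of the dual certificates of super-resolution (see Bendory *et al.*, 2015). Its proof uses the usual duality between observation and control.

**LEMMA 6.3.** *For all sufficiently large $L$, there is $\psi\in H_2$ such that $\chi=K^*\psi$ is continuous, vanishes outside $\omega$, and satisfies $\chi\ge\varphi$ and $P\chi=0$.*

*Proof.* In case (ii), all spaces and functions up to the construction of $\chi$ are taken zonal. Choose a nonnegative $\chi_0\in C_c^\infty(\omega)$ equal to $2$ on $\operatorname{supp}\varphi$, and an integer $k$ with $2k\ge\beta+2$.

The map $u\mapsto P(\varphi u)$ from $H_{2k}$ to $PH_{2k}$ has adjoint $g\mapsto\varphi g$ from $PH_{-2k}$ to $H_{-2k}$. By Lemma 6.2, the adjoint is bounded below uniformly in $L\ge L_0$. Hence there is $u$ with
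$$P(\varphi u)=P\chi_0,\qquad\|u\|_{H_{2k}}\le C\|P\chi_0\|_{H_{2k}}.$$
Taking real parts, we may assume $u$ real. The right side tends to zero as $L\to\infty$, so eventually $\|u\|_\infty\le1$.

Then $\chi=\chi_0-\varphi u\in H_{2k}$ has the stated properties. By (6.1), the function $\psi=\sum_l(K_l^*)^{-1}\Pi_l\chi$ belongs to $H_{2k-\beta}\subset H_2$. ∎

Fix $L$ large enough for Lemma 6.3 and for Lemma 6.2 with $k=0$.

**LEMMA 6.4.** *For any error law, $\sup_n\sup_{f\in\mathcal F}E_fW_n(f)^2<\infty$.*

*Proof.* The variable $S_l=\|\xi_l-K\Pi_lf\|$ is the supremum of the centered empirical means of the real unit vectors in $\mathcal E_l$. These functions are bounded by $C\lambda_l^{1/2}$, and their variances are at most $\|Kf\|_\infty\le C$. The addition formula gives $ES_l^2\le C\lambda_l/n$.

Apply (2.4) with $x=y+2\log(l+2)$, where $y\ge0$. For $l\le n$, it yields
$$\Pr\{S_l>C(1+y)\sqrt{\lambda_l/n}\}\le e^{-y}(l+2)^{-2}.$$
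Sum over $l$ and integrate the tail. ∎

*Upper bound in Theorem 3.1.* Put $g=f^n-f$ and $W=\max\{1,W_n(f)\}$. By the definition of $f^n$,
$$\|g\|_{H_s}\le C,\qquad\|K\Pi_lg\|\le2W\sqrt{\lambda_l/n}\quad(l\le n).\tag{6.2}$$
Splitting at $m=\lfloor n^{1/(2s+2\beta+2)}\rfloor$ and using (6.1), we obtain
$$\|(I-P)g\|^2\ll W^2m^{2\beta+2}/n+m^{-2s}\ll W^2r_n^2.\tag{6.3}$$

Since $\psi\in H_2$, the Cauchy–Schwarz inequality gives $\sum_l\lambda_l^{1/2}\|\Pi_l\psi\|<\infty$. Hence, by (6.2),
$$\Big|\int\chi g\Big|=|\langle\psi,Kg\rangle|\ll Wn^{-1/2}+n^{-s}\ll Wn^{-1/2}.$$
Both $f^n$ and $f$ are nonnegative, so $|g|\le g+2f$. It follows that
$$\|\varphi g\|_1\le\int\chi|g|\ll Wn^{-1/2}+\int_\omega f.$$

By (2.1), $\|\varphi g\|\ll t\|\varphi g\|_1+t^{-s}$ for all $t\ge1$. Optimize in $t$, recalling that $\|\varphi g\|_1\le2$ and $n^{-s/(2s+2)}\le r_n$. This gives
$$\|\varphi g\|\ll\|\varphi g\|_1^{s/(s+1)}\ll Wr_n+\Big(\int_\omega f\Big)^{s/(s+1)}.$$
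Together with (6.3), this proves, in both cases (i) and (ii),
$$\|\varphi Pg\|\ll Wr_n+\Big(\int_\omega f\Big)^{s/(s+1)}.\tag{6.4}$$
In case (i), Lemma 6.2 gives $\|Pg\|\ll\|\varphi Pg\|$. Now combine (6.3), (6.4) and Lemma 6.4. ∎

*Proof of Theorem 3.3.* Put $h=Pg$ and $\Lambda=(-\Delta+\frac14)^{1/2}$. Let $O$ be the open cap of radius $\tau/2$ concentric with $A$. The function
$$u(t)=\cos(t\Lambda)h=\sum_{l\in B}\cos(\lambda_lt)\,\Pi_lh$$
solves $u_{tt}=\Delta u-u/4$ with zero initial velocity. By finite propagation speed, $u(t)=\cos(t\Lambda)(\varphi h)$ on $O$ for $|t|<\tau/2$.

The set $\{\pm\lambda_l:l\in B\}$ has upper uniform density $D(B)$. Applying (2.2) at each point of $O$ and then using (6.4), we find
$$\sum_l\|\Pi_lh\|_{L^2(O)}^2\ll\int_{-\tau/2}^{\tau/2}\|u(t)\|^2_{L^2(O)}dt\ll\|\varphi h\|^2\ll W^2r_n^2.$$
By (2.3), (6.2) and (6.3),
$$\|g\|\ll e^{Cm}Wr_n+m^{-s}\qquad(m\ge1).$$
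Take $m=c\log n$ with $c$ small, and apply Lemma 6.4. ∎

*Upper bound in Theorem 3.2.* By (6.2) and Lemma 6.4,
$$\sup_{f\in\mathcal F}E_f\|g\|^2\ll V_m/n+m^{-2s}\qquad(1\le m\le n).$$
We have $m_n\to\infty$ and $m_n\le n$. Taking $m=m_n-1$ gives the bound $Cm_n^{-2s}$. ∎

### 6.2. *Lower Bounds*

All lower bounds use the following version of Assouad's argument (see Tsybakov, 2009).

**LEMMA 6.5.** *Let $Q\subset\{f_0>0\}$ be compact. Let $h_1,\dots,h_N$ be real functions of integral zero supported in $Q$. Suppose that, for some positive $b,t_1,\dots,t_N$ and all $a\in\mathbb R^N$,*
$$\Big\|\sum_ja_jh_j\Big\|\ge\frac{|a|}2,\qquad\Big\|\sum_ja_jh_j\Big\|_{H_s}\le b|a|,\qquad\|Kh_j\|\le t_j.$$
*Then*
$$R_n(f_0)^2\ge c\min\Big\{b^{-2},\ n^{-1}\sum_jt_j^{-2}\Big\},$$
*where $c$ depends only on $f_0,Q,s,M,\kappa$ and the error law.*

*Proof.* Each $Kh_j$ vanishes outside the compact set $Q'$ of points $ux$, where $x\in Q$ and $u$ lies in the support of the error law. At such a point, $f_0(\varepsilon^{-1}ux)>0$ whenever $\varepsilon$ is near $u$, an event of positive probability. The continuous function $Kf_0$ is therefore bounded away from zero on $Q'$.

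For a small constant $c_0$, put
$$\gamma_j^2=\frac{c_0}{nt_j^2}\min\Big\{1,\frac{n}{b^2\sum_it_i^{-2}}\Big\},\qquad f_e=f_0+\sum_je_j\gamma_jh_j,\quad e\in\{-1,1\}^N.$$
Then $\|f_e-f_0\|_{H_s}\le\sqrt{c_0}$. For small $c_0$, it follows that $f_e\ge f_0/2$ and $f_e\in\mathcal N(f_0)$.

If $e,e'$ differ only in coordinate $j$, the $\chi^2$ divergence between $Kf_e$ and $Kf_{e'}$ is at most
$$8\gamma_j^2\int_{Q'}\frac{(Kh_j)^2}{Kf_0}\le\frac{Cc_0}n.$$
Decreasing $c_0$, we may assume the two sample laws are within $1/2$ in total variation.

Project any estimator onto $f_0+\operatorname{span}\{h_j\}$, obtaining coefficients $\hat a_j$. Its squared loss at $f_e$ is at least $\frac14\sum_j(\hat a_j-e_j\gamma_j)^2$. For uniformly distributed $e$, the sign of $\hat a_j$ differs from $e_j$ with probability at least $1/4$. The average squared risk is thus at least $\frac1{16}\sum_j\gamma_j^2$. ∎

*Lower bound in Theorem 3.1.* Let $Q$ be a closed cap in $\{f_0>0\}$. Place in $Q$ a collection of $2(m+1)^2$ disjointly supported copies of a smooth bump rescaled to radius $c/m$. Every linear combination $h$ satisfies $\|h\|_{H_{2k}}\ll m^{2k}\|h\|$ for each fixed integer $k\ge0$. By interpolation, $\|h\|_{H_s}\ll m^s\|h\|$.

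The real combinations orthogonal to all harmonics of degree at most $m$ form a space of dimension at least $(m+1)^2$. Its elements have integral zero and satisfy $\|Kh\|\ll m^{-\beta}\|h\|$. Applying Lemma 6.5 to an orthonormal basis gives
$$R_n(f_0)^2\gg\min\{m^{-2s},m^{2\beta+2}/n\}.$$
Take $m\asymp n^{1/(2s+2\beta+2)}$. ∎

*Lower bound in Theorem 3.2.* Choose coordinates and $b\in(0,\frac12)$ so that $f_0>0$ on $Q=\{|x_3|\le2b\}$. Let $w(x_3)$ be smooth and supported in $Q$, with $0\le w\le1$ and $w=1$ for $|x_3|\le b$.

For $1\le q\le l$, there is a real unit harmonic
$$Y_{lq}=(1-x_3^2)^{q/2}\,p_{lq}(x_3)\cos q\phi\in\mathcal E_l,$$
where $\phi$ is longitude and $p_{lq}$ is a polynomial of degree $l-q$. These harmonics are orthonormal. Expanding $p_{lq}$ in the Legendre polynomials of $[-b/2,b/2]$ gives
$$\sup_{[-1,1]}|p_{lq}|\le C_b^{\,l-q+1}\|p_{lq}\|_{L^2(-b/2,b/2)}\le C_b^{\,l-q+1}(1-b^2/4)^{-q/2}.$$
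Consequently, for $|x_3|\ge b$,
$$|Y_{lq}|\le C_b^{\,l-q+1}\Big(\frac{1-b^2}{1-b^2/4}\Big)^{q/2}.$$
Hence there are $\epsilon\in(0,1)$, $c_1>0$ and $l_0\ge1$ such that
$$\|(1-w)Y_{lq}\|\le e^{-c_1l}\qquad\text{for }l\ge l_0,\quad(1-\epsilon)l\le q\le l.$$
Increase $l_0$ until $\sum_{l\ge l_0}(l+1)e^{-2c_1l}\le1/4$.

Apply Lemma 6.5 to the functions $h_{lq}=wY_{lq}$ with these indices and $l\le m$. They have integral zero because $q\ge1$. The first inequality of the lemma follows from the Cauchy–Schwarz inequality and the choice of $l_0$. The second holds with constant $Cm^s$. For the third, isotropy gives
$$\|Kh_{lq}\|\le\sigma_l+e^{-c_1l}.$$
Each degree supplies at least $\epsilon l$ functions. This proves (3.1), since the finitely many terms with $l<l_0$ affect only the constant. If $f_0$ is positive everywhere, take $Q=S^2$ and $w=1$.

If $\log\sigma_l=o(l)$, then $e^{-c_1l}\ll\sigma_l$. Taking $m=m_n$ gives $R_n(f_0)\gg m_n^{-s}$, which matches the upper bound over $\mathcal F$. ∎

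*Proof of Theorem 4.1.* Choose coordinates so that the arc consists of the equatorial points with longitude in $[0,2\pi(d-k)/d]$. Define
$$a(z)=\prod_{r=k+1}^{d}(1-e^{2\pi ir/d}z)=\sum_{j=0}^{d-k}a_jz^j,\qquad F_m(z)=\Big(\frac{z(1+z)}2\Big)^m,$$
and
$$g(x)=\operatorname{Re}\sum_{j=0}^{d-k}a_jF_m\big(e^{-2\pi ij/d}(x_1+ix_2)\big).$$
The coefficient of $(x_1+ix_2)^l\in\mathcal E_l$ in the sum contains the factor $a(e^{-2\pi il/d})$, which vanishes for $l\notin B$. Thus $g$ has degrees in $B\cap[m,2m]$. In particular, $\int g=0$ and $\|Kg\|\ll e^{-m}\|g\|$.

On the closed unit disc, $|z(1+z)/2|<1$ except at $z=1$. Hence $g$ is $O(e^{-cm})$ outside any fixed neighborhood of the equatorial points with longitudes $2\pi j/d$, $0\le j\le d-k$. Also $g(1,0,0)\to a_0=1$, so (2.1) gives $\|g\|\gg1/m$.

Choose a smooth $w\ge0$, compactly supported in $\{f_0>0\}$ and equal to one near these points. Set
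$$h=wg-\frac{\int wg}{\int w}\,w.$$
Then $\int h=0$ and $\|h-g\|\ll e^{-cm}$. For large $m$, therefore,
$$\|h\|_{H_s}\ll m^s\|h\|,\qquad\|Kh\|\ll e^{-cm}\|h\|.$$
Apply Lemma 6.5 to the single function $h/\|h\|$, with $m=\lceil C\log n\rceil$ and $C$ large. ∎

### 6.3. *Rosenthal Errors*

*Proof of Corollary 5.1.* Part (a) follows from Theorem 3.1, and the upper bound in (c) from Theorem 3.3.

For (b), fix a small $\eta>0$. By equidistribution, for large $m$ at least $c\eta m$ degrees $l\in[m/2,m]$ satisfy $|\sin\lambda_l\theta|\le\eta$. Hence
$$\liminf_{m\to\infty}m^{-2p-2}\sum_{l\le m}\frac{\lambda_l}{(\sigma_l+e^{-c_1l})^2}\ge c\eta^{1-2p}.$$
Letting $\eta\to0$ shows that the left side is infinite. For fixed $a>0$, take $m=\lceil an^{1/(2s+2p+2)}\rceil$ in (3.1). This gives $\liminf_nR_n(f_0)/r_n\ge ca^{-s}$, with $c$ independent of $a$. Now let $a\to0$.

Next put $\alpha=\theta/2\pi$, and write $|y|_{\mathbb Z}$ for the distance from $y$ to the integers. Then
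$$V_m\asymp\sum_{q\le2m+1,\ q\text{ odd}}q^{2p+1}|q\alpha|_{\mathbb Z}^{-2p}.$$
Suppose $|q\alpha|_{\mathbb Z}\ge cq^{-\nu}$ for all $q\ge1$. The points $q\alpha$, $0\le q\le2m+1$, are then $cm^{-\nu}$-separated modulo one. Since $2p>1$,
$$V_m\ll m^{2p+1+2p\nu}.$$

The continued fraction denominators of $\alpha$ satisfy $|q_j\alpha|_{\mathbb Z}<1/q_{j+1}$, so $q_{j+1}\ll q_j^\nu$. Consecutive denominators are coprime. One of the last two not exceeding $2m+1$ is therefore odd, and it is at least $cm^{1/\nu^2}$. Its term alone gives
$$V_m\gg m^{(4p+1)/\nu^2}.$$
For badly approximable $\alpha$ we may take $\nu=1$. For almost every $\alpha$ we may take any $\nu>1$. In both cases $\log\sigma_l=o(l)$, and Theorem 3.2 completes (b).

Finally, the zeros of $\theta\mapsto\sin\lambda_l\theta$ have spacing tending to zero. By Baire's theorem, for any positive sequence $\epsilon_l$, the irrational multiples of $\pi$ satisfying $|\sin\lambda_l\theta|<\epsilon_l$ infinitely often form a dense $G_\delta$ set.

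For (c), take $\epsilon_l=e^{-l}$. At the corresponding degrees, (3.1) with $m=l$ and $n=\lfloor e^{cl}\rfloor$, for small $c$, gives $R_n(f_0)\gg l^{-s}\asymp(\log n)^{-s}$.

For (d), choose $n_l\uparrow\infty$ with $b_{n_l}\le l^{-s-1}$, and take $\epsilon_l=1/n_l$. Inequality (3.1), without its exponential term, gives $R_{n_l}(f_0)\gg l^{-s}$ along an infinite sequence of degrees. ∎

*Proof of Corollary 5.2.* The assertion about $f^n$ follows from Theorem 3.1. Suppose a linear estimator had the same property.

Choose a smooth partition of unity $\{w_i\}$ subordinate to the caps, discarding zero terms. Every density $f$ in a small $H_s$ neighborhood of the uniform density is a mixture
$$f=\sum_i\pi_if_i,\qquad\pi_i=\int w_if,\qquad f_i=w_if/\pi_i.$$
The $\pi_i$ are bounded away from zero, so $f_i\in\mathcal F$ for large $M$.

The bias at $f$ is the corresponding mixture of the biases at the $f_i$, and hence has norm $O(r_n)$. The integrated variance at $f$ is at most
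$$\frac1n\sum_i\pi_iE_{f_i}\|G_n(\cdot,Z)\|^2\ll r_n^2+\frac1n\sum_i\pi_i\|E_{f_i}G_n(\cdot,Z)\|^2\ll r_n^2.$$
The estimator would thus attain $r_n$ on a neighborhood of the uniform density, contradicting Corollary 5.1(b). ∎
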